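# A Short Convergence Proof for Hit-and-Run and Shake-and-Bake Walks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the following question. A random walk on a bounded set $S\subset\mathbb R^n$ has been designed to leave a probability density $f$ invariant. Why does its distribution approach $F(A)=\int_A f(x)\,dx$ from every starting point?

In [Smith, 1984] the question is answered for hit-and-run walks with uniform target on an open set, and in [Boender et al., 1991] for shake-and-bake walks with uniform target on the boundary of a polytope. The main result of [Romeijn & Smith, 1989], called RS below, extends both to nonuniform targets. Its general part, RS Theorem 2.5, says that a stationary density is the limiting density if the absolutely continuous part of the transitions is bounded below by a positive constant. Its concrete part, RS Theorems 2.6–2.9, gives convergence of walks of both kinds when $f$ is bounded away from zero and infinity. The convergence argument itself is quoted from [Doob, 1953] and, for the boundary, from Boender et al. Later extensions appear in [Bélisle et al., 1993] and [Romeijn, 1998].

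The shortest known proof of the general part is Doeblin's contraction argument. It does not apply directly to the boundary walks, whose transition density vanishes on the current facet. For those one must either bound a several-step density from below or use a theorem that needs no uniform bound. Such theorems have been proved through recurrence [Tierney, 1994], [Asmussen & Glynn, 2011], through coupling [Kulik & Scheutzow, 2014], and recently by an elementary overlap and truncation argument [Forré, 2026].

I prove both parts from one inequality. Let $\Delta(x)$ be the limiting distance to $F$ of the walk started at $x$. For $F$-almost every $x$, *the set where the transition density from $x$ vanishes carries at least half of the measure $\Delta\,dF$*. For hit-and-run this set is null, so $\Delta\,dF=0$. For shake-and-bake it is the facet of $x$. There are at least three facets, and they cannot each carry half of a nonzero measure. The proof uses only one step of the walk and estimates no density. It requires no coupling, recurrence, truncation or contraction constant.

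The simplification claimed is for the result as a whole. For RS Theorem 2.5 alone, and the two interior walks that reduce to it, Doeblin's argument is at least as short as mine and also gives a rate; I do not improve on it there. For the boundary walks I assume $n\ge2$, and I use the description of the shake-and-bake class given in section 2.2. The convergence statements are known, and only the proof is offered as new.

Section 2 defines the walks and gives the complete proof. Section 3 compares it with the earlier ones.

## 2 Random Walks

### 2.1 The general class

Let $S\subset\mathbb R^n$ be a Borel set with a finite atomless measure $m$, which in the examples is volume or surface area. We write $dy$ for $m(dy)$. All sets and functions are Borel. For a transition kernel $P$ on $S$, let $P^k$ be the $k$-step kernel and put $Pu(x)=\int u(y)\,P(x,dy)$.

We call $P$ a *Random Walk* if it either moves according to a density or stays where it is:

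$$P(x,A)=\int_A p(y|x)\,dy+s(x)1_A(x),\qquad s(x)=1-\int_S p(y|x)\,dy .$$

A probability density $f$, with distribution $F$, is *stationary* if $\int P(x,A)\,F(dx)=F(A)$ for all $A$. Define

$$\Delta_k(x)=\sup_A|P^k(x,A)-F(A)|,\qquad \Delta(x)=\limsup_{k\to\infty}\Delta_k(x).$$

These functions take values in $[0,1]$. They are measurable, since the supremum may be restricted to a countable algebra generating the Borel sets.

We call $f$ the *limiting density* if $\Delta(x)=0$ for every $x\in S$. By bounded convergence, the chain then converges to $F$ in total variation from every initial distribution. In particular, there is no other stationary distribution.

### 2.2 Examples

Throughout the examples $f>0$ on $S$, and $C_n$ denotes the area of the unit sphere $D\subset\mathbb R^n$.

In the first two walks $S$ is bounded and open. From $x$, a direction is drawn uniformly from $D$. The next point $y$ is drawn from the resulting line, with a density $g(y|x)$ with respect to length. Any remaining probability is assigned to $x$.

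In *Random Walk 1*, $g(y|x)=f(y)/I(x,y)$, where $I(x,y)$ is the integral of $f$ over the part of the line through $x$ and $y$ that lies in $S$. These integrals must be finite for the walk to be defined, and they are if $f$ is bounded.

In *Random Walk 2*, $g(y|x)=\beta(y|x)/d(x,y)$, where $d(x,y)$ is the length of that part of the line (its diameter would serve equally well). The move probability $\beta\in[0,1]$ satisfies $\beta(y|x)f(x)=\beta(x|y)f(y)$.

**Lemma 2.1** *For Random Walks 1 and 2,*

$$p(y|x)=\frac{2\,g(y|x)}{C_n\|y-x\|^{n-1}}\qquad (y\ne x).$$

**Proof**

In polar coordinates $y=x+\lambda\theta$ we have $dy=|\lambda|^{n-1}d\lambda\,d\theta$. As $(\lambda,\theta)$ ranges over $\mathbb R\times D$, each $y\neq x$ occurs twice. The pair $(\lambda,\theta)$ has density $g(y|x)/C_n$ on $\lambda\ne0$. ∎

In *Random Walk 3*, $S$ is the boundary of a bounded full-dimensional polytope in $\mathbb R^n$, $n\ge2$. As usual, we omit the null set of points lying on more than one facet, where there is no normal. A random line through $x$ meets $S$ again at a hitpoint $y$ with density $\rho(y|x)$. The walk moves there with probability $\beta(y|x)$, so that $p=\beta\rho$.

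For $x$ and $y$ on different facets, let $\phi_x,\phi_y$ be the angles between the line through them and the normal lines at $x$ and $y$. Neither point lies in the hyperplane of the other's facet, so $\cos\phi_x>0$ and $\cos\phi_y>0$.

**Lemma 2.2** *If the direction in Random Walk 3 is uniform on $D$, then*

$$\rho(y|x)=\frac{2\cos\phi_y}{C_n\|y-x\|^{n-1}}$$

*for $x,y$ on different facets, and $\rho(y|x)=0$ for $x,y$ on the same facet.*

**Proof**

The directions parallel to the facet of $x$ form a null set. Seen from $x$, a surface element $dy$ on another facet subtends the solid angle $\cos\phi_y\,dy/\|y-x\|^{n-1}$. Opposite directions give the same line. ∎

RS Theorem 2.9 refers to the *SB algorithms* of Boender et al. without restating their definition. Here the term means any Random Walk 3 for which $q=\beta\rho$ is symmetric, and is positive whenever $x$ and $y$ lie on different facets. As I recall it, the original definition implies both properties, but I have not rechecked its wording.

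For the three standard variants the properties follow from the solid angle formula. The original variant has uniform directions and $\beta=\cos\phi_x/(\cos\phi_x+\cos\phi_y)$. The limping variant has uniform directions and $\beta=\cos\phi_x$. The running variant has direction density proportional to $\cos\phi_x$, and $\beta=1$. In each case $q$ is a constant multiple of $\cos\phi_x\cos\phi_y/\|y-x\|^{n-1}$, divided in the first case by $\cos\phi_x+\cos\phi_y$.

### 2.3 Limiting density

Stationarity comes from the usual balance computation, included for completeness.

**Lemma 2.3** *If $p(y|x)f(x)$ is symmetric in $x$ and $y$, then $f$ is stationary for the Random Walk.*

**Proof**

By Tonelli's theorem and symmetry,

$$\int_S P(x,A)f(x)\,dx=\int_A\Big(\int_S p(x|y)\,dx+s(y)\Big)f(y)\,dy=F(A).\qquad ∎$$

The next lemma contains all the work.

**Lemma 2.4** *Let $P$ be any transition kernel with stationary density $f$.*

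*(i) We have $\Delta\le P\Delta$ everywhere, with equality $F$-almost everywhere.*

*(ii) If $\Delta(x)=P\Delta(x)$ and $P(x,dy)\ge p(y|x)\,dy$ for a function $p(\cdot|x)\geq 0$, then*

$$\int_S\Delta\,dF\;\le\;2\int_{\{y:\,p(y|x)=0\}}\Delta\,dF. \tag{1}$$

**Proof**

Fix $x$, a number $t\ge0$ and a set $G$ such that the measure $\mu=P(x,\cdot)-t1_GF$ is nonnegative. By stationarity, the function $u(y)=P^k(y,A)-F(A)$ has $F$-integral zero. Hence

$$P^{k+1}(x,A)-F(A)=\int_S u\,d\mu+t\int_G u\,dF=\int_S u\,d\mu-t\int_{S\setminus G}u\,dF .$$

Bound $|u|$ by $\Delta_k$, take the supremum over $A$, and let $k\to\infty$. Fatou's lemma for bounded functions gives $\Delta(x)\le\int\Delta\,d\mu+t\int_{S\setminus G}\Delta\,dF$, that is,

$$\Delta(x)\le P\Delta(x)+t\Big(\int_{S\setminus G}\Delta\,dF-\int_G\Delta\,dF\Big). \tag{2}$$

The choice $t=0$ gives $\Delta\le P\Delta$. The two sides have the same $F$-integral, which proves (i).

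For (ii), take $t>0$ and $G=\{y:p(y|x)\ge tf(y)\}$. Since $\Delta(x)=P\Delta(x)$, the bracket in (2) is nonnegative. Thus $\int_S\Delta\,dF\le2\int_{S\setminus G}\Delta\,dF$. As $t\downarrow0$, the set $S\setminus G$ decreases to $\{y:p(y|x)=0,\ f(y)>0\}$, and (1) follows. ∎

**Theorem 2.5** *Let a Random Walk have a stationary density $f$ that is positive almost everywhere. Then $f$ is its limiting density under either of the following conditions.*

*(a) $p(y|x)>0$ whenever $y\ne x$.*

*(b) $S$ is the disjoint union of $r\ge3$ sets $S_1,\dots,S_r$ of positive measure, and $p(y|x)>0$ whenever $x$ and $y$ lie in different sets.*

**Proof**

Put $M=\int_S\Delta\,dF$. By Lemma 2.4, inequality (1) holds for almost every $x$. Under (a), any one such $x$ gives $M=0$. Under (b), one such $x$ in each $S_i$ gives $M\le2\int_{S_i}\Delta\,dF$. Adding these yields $rM\le2M$, so again $M=0$.

Thus $\Delta=0$ almost everywhere. For every $x$ we now have $\Delta(x)\le P\Delta(x)=s(x)\Delta(x)$. Since $s(x)<1$, it follows that $\Delta(x)=0$. ∎

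The general theorem of RS follows in the same way. We state it with an arbitrary singular part, so that it covers more than the possibility of staying put.

**Theorem 2.6** (RS Theorem 2.5) *Let $P$ be any transition kernel with stationary density $f$. If $P(x,dy)\ge\delta\,dy$ for some $\delta>0$ and all $x$, then $f$ is the limiting density.*

**Proof**

Inequality (1) with $p\equiv\delta$ gives $\int\Delta\,dF=0$. Stationarity gives $F\ge\delta m$, so $\int\Delta\,dm=0$. Therefore $\Delta\le P\Delta\le(1-\delta m(S))\sup\Delta$, which forces $\sup\Delta=0$. ∎

### 2.4 Examples (continued)

By Lemma 2.3 and Theorem 2.5, it remains only to see that $p(y|x)f(x)$ is symmetric and to note where it is positive. We continue to assume $f>0$.

**Theorem 2.7** (contains RS Theorems 2.6 and 2.7) *The limiting density of Random Walk 1 is $f$, provided the line integrals $I(x,y)$ are finite. The limiting density of Random Walk 2 is $f$, provided $\beta>0$.*

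**Proof**

For the two walks, $g(y|x)f(x)$ equals

$$\frac{f(x)f(y)}{I(x,y)}\qquad\text{and}\qquad\frac{\beta(y|x)f(x)}{d(x,y)},$$

respectively. Both expressions are symmetric and positive. By Lemma 2.1, so is $p(y|x)f(x)$. Apply Theorem 2.5(a). ∎

RS assume $0<f_{\min}\le f\le f_{\max}<\infty$ and list four move probabilities. For these, $\beta(y|x)f(x)$ equals

$$\frac{f(x)f(y)}{f_{\max}},\qquad f_{\min},\qquad\frac{f(x)f(y)}{f(x)+f(y)},\qquad\min\{f(x),f(y)\},$$

so all four are covered.

**Theorem 2.8** (contains RS Theorems 2.8 and 2.9) *Let $n\ge2$. The limiting density of Random Walk 3 is $f$ in each of the following cases.*

*(a) The direction is uniform, and the move probability is*

$$\beta_f(y|x)=\frac{f(y)/\cos\phi_y}{f(x)/\cos\phi_x+f(y)/\cos\phi_y}.$$

*(b) The walk is obtained from an SB algorithm, in the sense of section 2.2, by multiplying its move probability by a factor $\gamma(y|x)\in(0,1]$ with $\gamma(y|x)f(x)=\gamma(x|y)f(y)$.*

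**Proof**

In case (a), Lemma 2.2 gives

$$p(y|x)f(x)=\frac{2f(x)f(y)}{C_n\|y-x\|^{n-1}\big(f(x)/\cos\phi_x+f(y)/\cos\phi_y\big)}$$

for points on different facets, and zero otherwise. In case (b), $p(y|x)f(x)=q(y|x)\,\gamma(y|x)f(x)$. In both cases $p(y|x)f(x)$ is symmetric, and positive for points on different facets. The polytope has at least $n+1\ge3$ facets, so Theorem 2.5(b) applies. ∎

The omitted points on several facets may also serve as starting points. It suffices that from such a point the walk either stays or, with positive probability, moves according to a density. The last step in the proof of Theorem 2.5 then applies unchanged.

## 3 Comparison with earlier proofs

### 3.1 Doeblin's argument

Under the hypothesis of Theorem 2.6, put $R(x,dy)=P(x,dy)-\delta\,dy$. The kernels $P$ and $R$ act identically on signed measures of total mass zero. Hence, for any initial distribution $\nu$,

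$$\nu P^k-F=\nu R^k-FR^k .$$

Both measures on the right are nonnegative and have mass $(1-\delta m(S))^k$. So $\Delta_k\le(1-\delta m(S))^k$. This is the classical argument behind the reference to Doob in RS.

On the boundary of a polytope, no nonzero measure lies below all the $P(x,\cdot)$. Doeblin's argument must then be applied to a power of $P$, with bounds that hold uniformly up to the edges, where the cosines degenerate. A recent treatment of a generalized shake-and-bake walk [Janković et al., 2026] instead establishes irreducibility, aperiodicity and Harris recurrence, and then quotes Tierney's theorem. In section 2, counting the facets replaces either route. The price is that no rate is obtained for these walks.

Subtracting a multiple of a fixed measure from $P(x,\cdot)$ is Doeblin's idea. The fact that $\Delta\le P\Delta$ forces equality almost everywhere under a stationary distribution is standard, and limiting distances like $\Delta$ are familiar from the zero-two laws of [Ornstein & Sucheston, 1970] and [Derriennic, 1976]. What I have not seen elsewhere is inequality (1), obtained by subtracting $tF$ even where it exceeds $P(x,\cdot)$ and letting $t\downarrow0$.

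### 3.2 Forré's argument

The closest work without a uniform lower bound is [Forré, 2026]. It first treats initial distributions bounded by a multiple of $F$, and proves a uniform overlap estimate for them. It then renormalizes differences of distributions to obtain a contraction, and reaches general initial distributions by truncation. Lemma 2.4 makes all of these steps unnecessary. To allow a direct comparison, here is a proof of the sufficiency half of Forré's Theorem A for the present state spaces.

**Theorem 3.1** *Let $P$ be any transition kernel on $S$ with stationary density $f$. Decompose $P^j(x,\cdot)$ into a part with density $h_j(\cdot|x)$ with respect to $F$ and a singular part of mass $\sigma_j(x)$. Suppose that, as $j\to\infty$, we have $\sigma_j(x)\to0$ for every $x$, and $F\{y:h_j(y|x)=0\}\to0$ for $F$-almost every $x$. Then $f$ is the limiting density.*

**Proof**

The proof of Lemma 2.4 applies to $P^j$ with the same function $\Delta$: replace $k+1$ by $k+j$. Choose one point $x$ that satisfies the second hypothesis and has $\Delta(x)=P^j\Delta(x)$ for all $j$. Then (1), with $p(y|x)=h_j(y|x)f(y)$, gives

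$$\int_S\Delta\,dF\le2F\{y:h_j(y|x)=0\}\to0 .$$

So $\Delta=0$ $F$-almost everywhere. For every $z\in S$ it follows that $\Delta(z)\le P^j\Delta(z)\le\sigma_j(z)\to0$. ∎
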